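# Static Expansions Beyond the Least One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brass, Dix and Przymusinski showed that the least static expansion of a finite super logic program has a finite representation, which is found by a fixed point iteration. We determine how far this extends to the other static expansions. All programs and theories are finite and propositional.

A super program with $n$ default atoms has at most as many consistent static expansions as there are closure systems on an $n$-element set, and a disjunctive program with $5n+1$ rules attains this doubly exponential bound. For normal programs, the one-to-one correspondence with partial stable models stated in the literature fails: every finite lattice is the lattice of consistent static expansions of a normal program with a single partial stable model. Deciding whether an atom belongs to some consistent static expansion is in NP for normal programs, but becomes NEXPTIME-complete when one constraint, or one strongly negated fact, is added. We deduce that the existence of a consistent expansion in the Autoepistemic Logic of Knowledge and Beliefs (AELB) is NEXPTIME-complete.

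## 1. Introduction

A non-monotonic theory usually admits several coherent sets of beliefs. These sets are infinite, but in the familiar formalisms each has a short description. A partial stable model is a pair of sets of atoms, and an expansion in Moore's logic is determined by the modal subformulae of the theory that it contains. One can therefore search for a belief set by guessing polynomially many bits and checking the guess.

The *static expansions* of Przymusinski [1995; 1997] appear to fit this pattern. For the class of *super logic programs*, Brass, Dix and Przymusinski [2004] represent the least static expansion by a finite set of interpretations and give an algorithm that computes it. They also state, as a consequence of earlier work, that the consistent static expansions of a normal program correspond one-to-one to its partial stable models (their Theorem 2.16(4)).

The other expansions matter as soon as one asks whether a conclusion is tenable, that is, whether it belongs to *some* consistent expansion. This is called *brave reasoning*. They are also unavoidable in the full logic AELB, whose knowledge operator can rule out the least expansion. We show that they do not fit the pattern above.

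1. *Number.* The maximum number of consistent static expansions of a super program with $n$ default atoms is exactly the number of closure systems on $n$ points (Theorem 4.1). In any representation, some expansion of a program with $O(n)$ rules needs at least $\binom{n}{\lfloor n/2\rfloor}$ bits.

2. *Structure.* The correspondence with partial stable models is onto, but not one-to-one. The expansions of a normal program that induce the same partial stable model can be doubly exponentially many (Theorem 4.3), and they can form any finite lattice (Corollary 5.3).

3. *Complexity.* Brave reasoning is NEXPTIME-complete, already for an atomic query to a normal program with one constraint (Theorem 6.1). Without the constraint this problem is in NP. For all super programs without constraints it is in EXPTIME (Proposition 6.3).

4. *The full logic.* In propositional AELB, the existence of a consistent expansion is NEXPTIME-complete, and membership in all expansions is coNEXPTIME-complete. One occurrence of the knowledge operator suffices for hardness (Theorem 6.4).

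The published lower bounds known to us for the problems in (3) and (4) are inherited from formalisms embedded in AELB, and lie within the polynomial hierarchy.

Section 2 recalls the definitions. Section 3 extends the characterization of Brass et al. from the least expansion to all expansions, which is the tool used throughout. Section 4 counts expansions. Section 5 presents the main construction, and Section 6 derives the complexity bounds. Related work is discussed in Section 7, and Section 8 concludes. The longer proofs are deferred to the appendices.

## 2. Knowledge Bases and Static Expansions

We follow Brass et al. [2004], and refer to their statements by the numbers in the arXiv version.

### 2.1 Syntax

Formulae are built with the propositional connectives from *true*, *false*, *objective atoms*, and *default atoms* $\mathit{not}\,F$, where $F$ is any formula. A *knowledge base* is a set of formulae. A *super program* is a set of clauses

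$$a_1\lor\dots\lor a_k\ \gets\ b_1\land\dots\land b_j\land \mathit{not}\,C_1\land\dots\land \mathit{not}\,C_l ,$$

where the $a_i$ and $b_i$ are objective atoms and the $C_i$ are conjunctions of objective atoms. Programs are always finite in this paper.

A clause with $k=0$ is a *constraint*. A program without constraints is *affirmative*. An affirmative program is *disjunctive* if all $C_i$ are atoms, and *normal* if moreover $k=1$ in every clause. A *strongly negated* atom $-a$ is a new objective atom that comes with the constraint $\gets a\land -a$.

### 2.2 Static Expansions

An *interpretation* assigns truth values to all objective atoms and all default atoms, treating the latter as independent propositions. A model of $T$ is *minimal* if no model of $T$ with the same true default atoms has a strictly smaller set of true objective atoms. We write $T\models_{\min}F$ if $F$ holds in all minimal models of $T$.

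The set $\mathit{Cn}_{\mathit{not}}(T)$ is the closure of $T$ under propositional consequence and the following axioms and rule:

- **(CA)** $\mathit{not}\,\mathit{false}$ and $\neg\,\mathit{not}\,\mathit{true}$;
- **(DA)** $\mathit{not}(F\lor G)\leftrightarrow \mathit{not}\,F\land \mathit{not}\,G$;
- **(IR)** from $F\leftrightarrow G$ infer $\mathit{not}\,F\leftrightarrow \mathit{not}\,G$.

**Definition 2.1 (Static Expansion).** A set $E$ of formulae is a *static expansion* of $T$ if

$$E=\mathit{Cn}_{\mathit{not}}\bigl(T\cup\{\mathit{not}\,F : E\models_{\min}\neg F\}\bigr).$$

The set of all formulae always satisfies this equation, so only consistent expansions are of interest. We order expansions by inclusion.

### 2.3 Partial Stable Models

Let $P$ be a normal program and $X$ a set of atoms. The reduct $P^X$ is obtained by deleting the rules that contain some $\mathit{not}\,a$ with $a\in X$, and then deleting all remaining default atoms. Its least model is denoted by $\mathrm{LM}(P^X)$.

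We use the alternating form of the definition of partial stable models [Przymusinski 1990; You and Yuan 1995]. A *partial stable model* is a pair $(L,U)$ with

$$L\subseteq U,\qquad L=\mathrm{LM}(P^U),\qquad U=\mathrm{LM}(P^L).$$

The atoms in $L$ are true, and those outside $U$ are false.

### 2.4 The Knowledge Operator

The full logic AELB [Przymusinski 1997] also has *knowledge atoms* $\mathsf K F$, written $\mathcal LF$ in that paper. The two operators can be nested freely. Like default atoms, knowledge atoms are held fixed during minimization. A *static autoepistemic expansion* of $T$ is a solution of

$$E=\mathit{Cn}_{\mathit{not}}\bigl(T\cup\{\mathsf KF:F\in E\}\cup\{\neg\mathsf KF:F\notin E\}\cup\{\mathit{not}\,F:E\models_{\min}\neg F\}\bigr),$$

where $F$ ranges over the extended language. The operator $\mathsf K$ is used only in Section 6.3 and Appendix C. Knowledge bases do not contain it.

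## 3. Fixed Point Characterization of Static Expansions

### 3.1 Arbitrary Knowledge Bases

Let $T$ be a finite knowledge base. A *basis* for $T$ is a finite set $B$ of formulae that contains $C$ whenever $\mathit{not}\,C$ occurs, at any depth, in $T$ or in a member of $B$. Unless stated otherwise we use the smallest basis.

A formula is *basic* if it is a Boolean combination of objective atoms and atoms $\mathit{not}\,C$ with $C\in B$. The members of $T$ and of $B$ are basic. Any given formula can be made basic by enlarging $B$.

A *state* is a pair $(X,M)$, where $X\subseteq B$ and $M$ is a set of objective atoms. It makes exactly the objective atoms in $M$ true, and it makes $\mathit{not}\,C$ **false** exactly when $C\in X$. Thus $X$ lists the formulae that are regarded as possible. A state evaluates all basic formulae. Every interpretation $I$ has a state $(X(I),M(I))$.

For a family $\mathcal A$ of sets, $\mathrm{Un}(\mathcal A)$ denotes the family of unions of non-empty subfamilies of $\mathcal A$.

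**Definition 3.1 (The Operator $\Phi$).**

1. A set $X\subseteq B$ is *admissible* if some state $(X,M)$ satisfies $T$.
2. A state $(X,M)$ is *minimal* if it satisfies $T$ and no $(X,M')$ with $M'\subsetneq M$ does.
3. The *trace* of a state $s$ is $\mathrm{tr}(s)=\{C\in B:s\models C\}$.
4. For $\mathcal X\subseteq 2^B$, let $\mathrm{Tr}(\mathcal X)$ be the family of traces of the minimal states $(X,M)$ with $X\in\mathcal X$, and let
$$\Phi(\mathcal X)=\{Y\in \mathrm{Un}(\mathrm{Tr}(\mathcal X)) : Y\text{ is admissible}\}.$$

The operator $\Phi$ is monotone. Since $T$ is finite, every admissible set occurs in a minimal state. For super programs, $\Phi$ is the operator $\Theta_P$ of Brass et al., restricted to the default atoms of the program. Their Theorem 4.3 relates its greatest fixed point to the least static expansion. We need all the fixed points.

**Theorem 3.2 (Characterization of All Expansions).** *Let $T$ be a finite knowledge base with basis $B$. For a static expansion $E$ of $T$, put $\mathcal X(E)=\{X(I):I\models E\}$.*

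1. *The map $E\mapsto\mathcal X(E)$ is a bijection from the static expansions of $T$ onto the fixed points of $\Phi$. Moreover, $E'\subseteq E$ iff $\mathcal X(E)\subseteq\mathcal X(E')$.*
2. *A basic formula belongs to $E$ iff it holds in every state $(X,M)$ that satisfies $T$ and has $X\in\mathcal X(E)$.*

The proof is given in Appendix A. Consistent expansions correspond to non-empty fixed points. For $C\in B$, we have $\mathit{not}\,C\in E$ iff $C$ lies in no member of $\mathcal X(E)$.

### 3.2 Normal Programs

Let $P$ be normal, and let $B$ be a basis consisting of objective atoms. Every $X\subseteq B$ is admissible and occurs in exactly one minimal state, whose trace is

$$\Gamma(X)=\mathrm{LM}(P^X)\cap B .$$

The map $\Gamma$ reverses inclusion, and $\Phi(\mathcal X)=\mathrm{Un}(\{\Gamma(X):X\in\mathcal X\})$. The reduct $P^X$ depends only on $X\cap B$. Intersection with $B$ therefore identifies the partial stable models with the pairs $L\subseteq U\subseteq B$ such that $\Gamma(L)=U$ and $\Gamma(U)=L$.

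The following part of the correspondence with partial stable models is correct and is due to Przymusinski. We include the short proof.

**Proposition 3.3 (Induced Partial Stable Model).** *Let $E$ be a consistent static expansion of a normal program. Then $(\{a:a\in E\},\{a:\mathit{not}\,a\notin E\})$ is a partial stable model. Its components, intersected with $B$, are the least and the greatest member of $\mathcal X(E)$. Every partial stable model is induced in this way.*

*Proof.* Atoms outside $P$ are false in all minimal models and play no role. We may let $B$ consist of all atoms of $P$, since passing to a smaller basis only intersects each member of $\mathcal X(E)$ with that basis.

The family $\mathcal X=\mathcal X(E)$ is closed under unions and under $\Gamma$, and each member is a non-empty union of sets $\Gamma(X)$ with $X\in\mathcal X$. Let $U$ be its greatest member. Then $L=\Gamma(U)$ is contained in all these sets $\Gamma(X)$, so it is the least member. Likewise $\Gamma(L)$ contains all of them, so $\Gamma(L)=U$. By Theorem 3.2(2), $a\in E$ iff $a\in L$, and $\mathit{not}\,a\notin E$ iff $a\in U$.

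Conversely, if $(L,U)$ is a partial stable model, then $\{L,U\}$ is a fixed point of $\Phi$. ∎

**Example 3.4.** Consider the program

$$p\gets \mathit{not}\,p,\qquad q\gets \mathit{not}\,q .$$

Here $\Gamma$ is complementation in $\{p,q\}$. The only partial stable model leaves both atoms undefined. But $\Phi$ has two non-empty fixed points:

$$\{\emptyset,\{p\},\{q\},\{p,q\}\}\qquad\text{and}\qquad\{\emptyset,\{p,q\}\}.$$

The first gives the least static expansion. The second gives a larger one, which contains $\mathit{not}\,p\leftrightarrow \mathit{not}\,q$. This equivalence supports itself: once it is assumed, $p\leftrightarrow q$ holds in all minimal models, and that in turn yields the equivalence.

Hence the correspondence in Theorem 2.16(4) of Brass et al. is not one-to-one. This does not affect the agreement of the least expansion with the well-founded model. □

## 4. The Number of Static Expansions

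### 4.1 Super Programs

A *closure system* on a finite set is a family of subsets that contains the whole set and is closed under intersection. Let $\kappa(n)$ be the number of closure systems on $n$ points. By complementation, $\kappa(n)$ also counts the union-closed families that contain $\emptyset$. Its values for $n=1,\dots,5$ are $2,\ 7,\ 61,\ 2480,\ 1385552$ (OEIS A102896), and Alekseev [1989] proved that

$$\log_2\kappa(n)=(1+o(1))\binom{n}{\lfloor n/2\rfloor}.$$

For $n\ge1$, let $D_n$ consist of the rule $w\gets w_1\land\dots\land w_n$ and, for $i=1,\dots,n$, the five rules

$$u_i\lor v_i\gets,\qquad u_i\gets \mathit{not}\,p_i,\qquad w_i\gets \mathit{not}\,p_i,\qquad w_i\gets v_i,\qquad p_i\gets v_i\land w .$$

**Theorem 4.1 (Maximum Number of Expansions).** *A super program with $n\ge 1$ distinct default atoms has at most $\kappa(n)$ consistent static expansions. The disjunctive program $D_n$ has exactly $\kappa(n)$.*

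*Proof.* Default atoms occur only in rule bodies. So if $(Y,M)$ satisfies the program and $Y\subseteq X$, then $(X,M)$ satisfies it too. Supersets of admissible sets are therefore admissible, and every fixed point of $\Phi$ is union-closed. For the upper bound it suffices to show that $\mathcal X\mapsto\mathcal X\cup\{\emptyset\}$ is injective on non-empty fixed points.

Suppose not. Then there is a non-empty fixed point $\mathcal X$ with $\emptyset\notin\mathcal X$ such that $\mathcal X\cup\{\emptyset\}$ is also a fixed point. In particular $\emptyset$ is admissible, and it is the trace of a minimal state $(Y,M)$ with $Y\in\mathcal X\cup\{\emptyset\}$. Choose $X\in\mathcal X$ with $Y\subseteq X$. Then $(X,M)$ satisfies the program, so there is a minimal state $(X,M')$ with $M'\subseteq M$. Its trace is empty as well, because the members of $B$ are conjunctions of objective atoms. Thus $\emptyset\in\Phi(\mathcal X)=\mathcal X$, a contradiction.

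Now consider $D_n$. Identify $p_i\in B$ with $i$, and fix $X\subseteq B$. For $Y\subseteq X$, let $M_Y$ be the closure of $\{v_i:i\in Y\}\cup\{u_i:i\notin Y\}$ under the non-disjunctive rules, with the default atoms evaluated by $X$. This closure adds no $u_i$ or $v_i$, so the $M_Y$ are pairwise incomparable. Each $(X,M_Y)$ satisfies $D_n$. If $(X,M)$ satisfies $D_n$, then $Y=\{i:u_i\notin M\}$ is a subset of $X$ and $M\supseteq M_Y$. So the $(X,M_Y)$ are exactly the minimal states with first component $X$.

We have $w_i\in M_Y$ iff $i\notin X$ or $i\in Y$. Hence $w\in M_Y$ iff $Y=X$. The trace of $(X,M_Y)$ is $X$ in that case, and $\emptyset$ otherwise. It follows that

$$\Phi(\mathcal X)=\mathrm{Un}(\mathcal X\cup\{\emptyset\})\qquad\text{for all }\mathcal X\ne\emptyset .$$

The non-empty fixed points are thus exactly the union-closed families containing $\emptyset$. ∎

Theorem 3.1 of Brass et al. describes the least expansion by implications between default atoms. For arbitrary expansions, neither the form nor the size of such descriptions can be substantially restricted.

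**Corollary 4.2 (Limits of Finite Representations).**

1. *Let $H$ be any set of implications $\mathit{not}\,p_{i_1}\land\dots\land \mathit{not}\,p_{i_j}\to \mathit{not}\,p_{i_0}$ with $j\ge0$. Then $D_n$ has a consistent static expansion in which the Boolean combinations of $\mathit{not}\,p_1,\dots,\mathit{not}\,p_n$ are exactly those that follow propositionally from $H$.*
2. *Every injective encoding of the consistent static expansions of $D_n$ by bit strings uses a string of length at least $\binom{n}{\lfloor n/2\rfloor}$.*

*Proof.* (1) The sets $X$ that satisfy $H$ form a union-closed family containing $\emptyset$. Apply Theorem 3.2(2) to this fixed point.

(2) Distinct families $\mathcal A$ of $\lceil n/2\rceil$-element sets give distinct families $\mathrm{Un}(\mathcal A\cup\{\emptyset\})$. So $\kappa(n)\ge2^N$ for $N=\binom{n}{\lfloor n/2\rfloor}$, while there are only $2^N-1$ strings shorter than $N$. ∎

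### 4.2 Normal Programs

Normal programs reach the same bound, up to a factor $1-o(1)$ in the exponent, even if we fix the induced partial stable model.

**Theorem 4.3 (Expansions over One Partial Stable Model).** *For $n\ge2$ there is a normal program with $n$ default atoms and $O(n^3)$ rules that has at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ consistent static expansions inducing the same partial stable model.*

*Proof.* Let $k=\lfloor n/2\rfloor$. For $1\le i,j\le n$ and $0\le e\le n$, take the rules

$$t^i_{0,0}\gets,\qquad t^i_{j,e}\gets t^i_{j-1,e},\qquad t^i_{j,e+1}\gets t^i_{j-1,e}\land \mathit{not}\,p_j\ \ (j\ne i),\qquad p_i\gets t^i_{n,n-k}.$$

They derive $p_i$ iff at least $n-k$ of the atoms $\mathit{not}\,p_j$ with $j\ne i$ are true. The number of such true atoms is $n-|X|$ if $p_i\in X$, and $n-|X|-1$ otherwise. Hence $\Gamma(X)$ equals $B$, $X$ or $\emptyset$, according as $|X|<k$, $|X|=k$ or $|X|>k$.

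For every family $\mathcal A$ of $k$-element subsets of $B$, the family $\mathrm{Un}(\mathcal A\cup\{\emptyset,B\})$ has exactly the members of $\mathcal A$ as its $k$-element sets. Its image under $\Gamma$ is $\mathcal A\cup\{\emptyset,B\}$, so it is a fixed point. These fixed points are distinct, and all have least member $\emptyset$ and greatest member $B$. Proposition 3.3 completes the proof. ∎

## 5. Simulation of Succinct Relations

We now show that a small normal program can also impose prescribed conditions on these exponentially long descriptions. Let $m\ge2$ and $V=\{0,1\}^m$. We identify $V$ with the integers modulo $2^m$.

**Definition 5.1 (Idempotent Set).** For $R\subseteq V^3$ and $S\subseteq V$, let

$$R[S]=\{w\in V: R(u,v,w)\text{ for some }u,v\in S\}.$$

The set $S$ is *idempotent* if $R[S]=S$.

The idempotent sets are the supported models of the program $\{w\gets u\land v: R(u,v,w)\}$, which has $2^m$ atoms. The empty set is always idempotent.

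**Theorem 5.2 (Simulation).** *From a Boolean circuit that decides $R\subseteq V^3$, one can compute in polynomial time a normal program $P_R$ with $8m$ default atoms and two distinguished atoms $\mathit{gap}$ and $h$, such that the following hold.*

1. *$P_R$ has exactly one partial stable model.*
2. *The consistent static expansions of $P_R$ form a poset anti-isomorphic to the poset of idempotent sets.*
3. *The consistent static expansions of $P_R^+=P_R\cup\{\gets \mathit{gap}\}$ form a poset anti-isomorphic to the poset of non-empty idempotent sets. The expansion that corresponds to $S$ contains $h$ iff every word in $S$ begins with $0$.*

We describe the program here and verify it in Appendix B.

The basis $B$ consists of the atoms $p_{r,i,b}$ with $1\le r\le4$, $1\le i\le m$ and $b\in\{0,1\}$. They form four *registers*, and $p_{r,i,b}$ says that bit $i$ of register $r$ is $b$. The *code* of a word $w$ in register $r$ is

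$$\langle w\rangle_r=\{p_{r,i,w_i}:1\le i\le m\}.$$

Define $f:V^4\to2^B$ by

$$f(u,v,c,d)=\begin{cases}
\langle c\rangle_3&\text{if } d=c,\\
\langle d\rangle_4&\text{if } d=c+1,\\
\langle c\rangle_1&\text{if } d=c+2\text{ and }R(u,v,c),\\
\langle c\rangle_2&\text{if } d=c+3\text{ and }R(u,v,c),\\
\emptyset&\text{otherwise.}
\end{cases}$$

The function $f$ reads four registers but writes at most one. The unions formed by $\Phi$ then assemble the written words in all combinations. Registers 3 and 4 can support themselves only if they range over all of $V$. They then supply every candidate $c$, together with an instruction saying where to write it.

Take a circuit of polynomial size that computes $f$, with one output $\mathit{out}_p$ for each $p\in B$, which is true iff $p\in f(u,v,c,d)$. By De Morgan's laws we may assume that it has only binary $\land$ and $\lor$ gates, and that its inputs are the literals "bit $i$ of argument $r$ is $b$". Introduce an atom $\ell_{r,i,b}$ for each such literal, and an atom for each gate. The program $P_R$ has the following rules, for all $r,i,b$ and all $p\in B$:

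1. $\ell_{r,i,b}\gets \mathit{not}\,p_{r,i,1-b}$;
2. $g\gets g'\land g''$ for each gate $g=g'\land g''$, and both $g\gets g'$ and $g\gets g''$ for each gate $g=g'\lor g''$;
3. $\mathit{gap}\gets\ell_{r,i,0}\land\ell_{r,i,1}$;
4. $t_{r,i}\gets\ell_{r,i,b}$, and the single rule $\mathit{thin}\gets\bigwedge_{r,i}t_{r,i}$;
5. $p\gets \mathit{thin}\land \mathit{out}_p$ and $p\gets \mathit{gap}$.

The atom $h$ is $\ell_{1,1,0}$.

**Corollary 5.3 (Universality).** *Every finite lattice is isomorphic to the poset of consistent static expansions of a normal program with exactly one partial stable model.*

*Proof.* Identify the lattice elements other than the top element $\top$ with distinct words of $V$, for a sufficiently large $m$. Let $R(u,v,w)$ hold iff $u,v,w$ are such elements and $u\wedge v\le w$. A set of these elements is idempotent iff it is closed under meets and under passing to larger elements other than $\top$. So the idempotent sets are the sets $S_a=\{w\ne\top:a\le w\}$, where $a$ ranges over the whole lattice. The map $a\mapsto S_a$ is an anti-isomorphism. Apply Theorem 5.2(1) and (2). ∎

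## 6. Complexity of Reasoning with Static Expansions

Hardness refers to polynomial-time many-one reductions. We reduce from *succinct 3-colorability*: given a circuit with $2k$ inputs that decides the edge relation of a graph on $\{0,1\}^k$, is the graph 3-colorable? This problem is NEXPTIME-complete [Papadimitriou and Yannakakis 1986; Kolaitis and Papadimitriou 1991].

### 6.1 Brave Reasoning and Uniqueness

**Theorem 6.1 (Complexity of Static Expansions).** *The following problems are NEXPTIME-complete for finite knowledge bases $T$.*

1. *Does a given formula belong to some consistent static expansion of $T$?*
2. *Does $T$ have at least two consistent static expansions?*
3. *Does $T$ have at least three consistent static expansions?*

*Problems (1) and (2) are hard already for a normal program together with one constraint of the form $\gets a$, and in (1) the formula may be an objective atom. Problem (3) is hard already for normal programs with exactly one partial stable model.*

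*Proof.* For membership, choose the smallest basis that makes the query basic, and disregard objective atoms that do not occur in the input. There are exponentially many states, so all admissible sets, minimal states and traces can be listed in exponential time. A set $Y$ belongs to $\mathrm{Un}(\mathcal A)$ iff some members of $\mathcal A$ are contained in $Y$ and the union of all those members is $Y$. Hence $\Phi$ can be evaluated in exponential time. Guess one, two or three families, verify that they are distinct non-empty fixed points, and test the query by Theorem 3.2(2).

For hardness, let a graph on the integers modulo $2^k$ be given by a circuit, and put $m=k+3$. A *pair* $(x,a)$ consists of a vertex $x$ and a color $a\in\{0,1,2\}$. We identify it with the word consisting of a $0$, the $k$ bits of $x$, and two bits for $a$. Pairs $(x,a)$ and $(y,b)$ *clash* if $x=y$ and $a\ne b$, or if $(x,y)$ is an edge and $a=b$. Let $R(u,v,w)$ hold iff

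- $u$ and $v$ are clashing pairs, or
- $w=u=(x,a)$ and $v=(x+1,b)$ for some $x,a,b$.

A circuit for $R$ can be built in polynomial time.

If $S$ contains a clash, then $R[S]=V$. Since $V$ contains a clash, it is the only idempotent set that does. If $S$ contains no clash, then $R[S]$ consists of the pairs $(x,a)\in S$ for which $S$ also contains a pair with vertex $x+1$. Such an $S$ is non-empty and idempotent iff it consists only of pairs and covers every vertex, that is, iff it is a proper 3-coloring. The idempotent sets are therefore $\emptyset$, $V$, and the proper 3-colorings.

Let $z$ be the number of proper 3-colorings. By Theorem 5.2, $P_R$ has $z+2$ consistent static expansions and $P_R^+$ has $z+1$. Exactly $z$ of the latter contain $h$, because all pairs begin with $0$ and some words of $V$ do not. This proves all three hardness claims. ∎

**Remark 6.2.** The constraint $\gets\mathit{gap}$ can be replaced by the strongly negated fact $-\mathit{gap}$. This changes neither the admissible sets, nor the traces, nor the value of $h$ in any minimal state. So problems (1) and (2) are NEXPTIME-hard for non-disjunctive extended logic programs with a single occurrence of strong negation. □

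### 6.2 The Role of the Constraint

**Proposition 6.3 (Programs without Constraints).**

1. *For normal programs and queries that are objective atoms, problem (1) of Theorem 6.1 is in NP.*
2. *An affirmative super program with $n$ distinct default atoms has at most $2^n$ maximal consistent static expansions. For affirmative super programs, problems (1) and (2) of Theorem 6.1 are in EXPTIME.*

*Proof.* (1) By Proposition 3.3, it suffices to guess a partial stable model in which the atom is true.

(2) Every set is admissible, as one sees by making all objective atoms true. So $\Phi$ maps non-empty families to non-empty families. For $X\subseteq B$, let $\mathcal Y_X$ be the least family that contains $X$ and satisfies $\Phi(\mathcal Y_X)\subseteq\mathcal Y_X$. The sequence $\Phi^j(\mathcal Y_X)$ decreases to a non-empty fixed point $\mathcal Z_X$. Every fixed point containing $X$ includes $\mathcal Y_X$, and hence $\mathcal Z_X$. Thus every minimal non-empty fixed point is one of the at most $2^{|B|}$ families $\mathcal Z_X$. With the smallest basis, this gives the first claim.

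For the algorithms, enlarge the basis so that the query is basic. All $\mathcal Z_X$ and the greatest fixed point are obtained by monotone iterations of at most $2^{|B|}$ steps each, hence in exponential time. The query belongs to some consistent expansion iff it belongs to the expansion of some $\mathcal Z_X$. There is only one consistent expansion iff every $\mathcal Z_X$ equals the greatest fixed point. ∎

In contrast, for the edgeless graph the program $P_R^+$ above has $3^{2^k}$ maximal consistent expansions and only $8(k+3)$ default atoms.

The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXPTIME}$. So, unconditionally, atomic brave reasoning for normal programs with one constraint has no polynomial-time reduction to atomic brave reasoning for normal programs.

### 6.3 The Full Logic AELB

**Theorem 6.4 (Complexity of AELB).** *For finite propositional AELB theories, deciding whether there is a consistent static autoepistemic expansion is NEXPTIME-complete. Deciding whether a given formula belongs to all static autoepistemic expansions is coNEXPTIME-complete. Both lower bounds hold for theories that consist of a normal program, one constraint, and one formula $\mathsf Kh$ with $h$ an objective atom.*

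The proof is given in Appendix C. The hard instances are the theories $P_R^+\cup\{\mathsf Kh\}$, in which the last formula discards the expansions that do not contain $h$.

## 7. Related Work

### 7.1 Static Semantics

Static expansions and AELB are due to Przymusinski [1995; 1997]. Bochman [1997] represents the static semantics in terms of biconsequence relations. The closest earlier work is that of Brass et al. [1999; 2004] on computing the least expansion.

Our operator $\Phi$ is taken from their 2004 paper. So are the ideas behind Lemmas A.1 and A.2 and the Kripke structure in Appendix A (see their Lemmas C.1, B.4 and B.5 and their Definition B.1). We are not aware of an earlier correction of the claimed one-to-one correspondence.

### 7.2 Stable Classes and Extremal Problems

The *stable classes* of Baral and Subrahmanian [1992] are the families that the Gelfond–Lifschitz operator maps onto themselves. For normal programs, our fixed points differ from them by the closure under unions. This closure allows one member of a family to depend on several others at once, which is what Section 5 exploits.

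Cholewiński and Truszczyński [1999] study the maximum number of stable models of a program of given size. Theorem 4.1 answers a question of the same kind. The numbers of stable and partial stable models are at most singly exponential.

### 7.3 Complexity of Non-monotonic Logics

Expansion existence in Moore's logic is $\Sigma^p_2$-complete [Gottlob 1992], and inference from propositional circumscription is $\Pi^p_2$-complete [Eiter and Gottlob 1993]. AELB combines these two formalisms. The total and partial stable semantics of disjunctive programs also lie at the second level of the polynomial hierarchy [Eiter and Gottlob 1995]. The logic MBNF, which likewise has two modalities, lies at the third [Rosati 1999]. By Theorem 6.4, consistency in AELB has no polynomial-time reduction to any of these problems unless NEXPTIME is contained in the polynomial hierarchy.

### 7.4 Succinctness and Monotone Circuits

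Kolaitis and Papadimitriou [1991] used succinct 3-colorability to show that fixed point existence for Datalog with negation is NEXPTIME-complete. There the exponential succinctness comes from variables, whereas our programs are propositional.

Theorems 4.3 and 5.2 compute non-monotone functions on an antichain by monotone means. This idea comes from the slice functions of Berkowitz [1982] and from double-rail logic.

## 8. Conclusion

The finite representation of the least static expansion extends to all static expansions, but at a cost. Exponentially many bits are needed in the worst case, the maximum number of consistent expansions of a super program is $\kappa(n)$, and partial stable models do not determine the expansions of a normal program.

A deterministic exponential-time algorithm for brave reasoning exists for affirmative super programs. Unless $\mathrm{EXPTIME}=\mathrm{NEXPTIME}$, none exists once a single constraint or strongly negated fact is allowed, and none decides consistency in AELB.

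We leave open the exact maximum number of expansions of a normal program. Theorems 4.1 and 4.3 determine only the asymptotics of its logarithm.

## Appendix A. Proof of the Characterization (Theorem 3.2)

For a set $\mathcal W$ of interpretations, put

$$T[\mathcal W]=\mathit{Cn}_{\mathit{not}}\bigl(T\cup\{\mathit{not}\,F: F\text{ is false in all members of }\mathcal W\}\bigr).$$

Enlarging $\mathcal W$ can only shrink $T[\mathcal W]$. Let $\mathrm{Min}(E)$ be the set of minimal models of $E$. The static expansions are the solutions of $E=T[\mathrm{Min}(E)]$.

Let $D(\mathcal W)$ consist of

- the default atoms added to $T$ above,
- all instances of (CA) and (DA), and
- all formulae $\mathit{not}\,F\leftrightarrow \mathit{not}\,G$ such that $F\leftrightarrow G$ belongs to $T[\mathcal W]$.

The propositional consequences of $T\cup D(\mathcal W)$ all belong to $T[\mathcal W]$, so they are closed under (IR). Hence they are exactly $T[\mathcal W]$. Every formula in $D(\mathcal W)$ is a Boolean combination of default atoms.

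**Lemma A.1.** *Let $I$ be a model of $T[\mathcal W]$.*

1. *If $(X(I),M)\models T$, then replacing the objective part of $I$ by $M$ gives a model of $T[\mathcal W]$.*
2. *$I$ is a minimal model of $T[\mathcal W]$ iff its state is minimal.*

*Consequently, the map $\mu(\mathcal W)=\mathrm{Min}(T[\mathcal W])$ is monotone.*

*Proof.* The replacement does not affect $D(\mathcal W)$, which gives (1). Statement (2) follows from (1). Enlarging $\mathcal W$ can only add models, and by (2) the criterion for minimality does not depend on $\mathcal W$. ∎

**Lemma A.2.** *Let $I\models T[\mathcal W]$, and let $\Sigma$ be a finite set of formulae. There is a non-empty $\mathcal U\subseteq\mathcal W$ such that, for all $F\in\Sigma$,*

$$I\models \mathit{not}\,F\iff F\text{ is false in all members of }\mathcal U. \tag{1}$$

*Proof.* Let $H$ be the disjunction of *false* and all $F\in\Sigma$ with $I\models \mathit{not}\,F$. By (CA) and (DA), $I\models \mathit{not}\,H$. Put $\mathcal U=\{J\in\mathcal W:J\not\models H\}$. The implication from left to right in (1) is immediate.

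Let $G$ be any formula that is false in all members of $\mathcal U$. Then $\neg H\land G$ is false in all members of $\mathcal W$, so $I\models \mathit{not}(\neg H\land G)$. By (DA), $I\models \mathit{not}(H\lor(\neg H\land G))$. By (IR), $I\models \mathit{not}(H\lor G)$, and by (DA) again, $I\models \mathit{not}\,G$. This proves the converse. If $\mathcal U$ were empty, we could take $G=\mathit{true}$ and contradict (CA). ∎

**Lemma A.3.** *Let $E$ be a static expansion and $\emptyset\ne\mathcal U\subseteq \mathrm{Min}(E)$. If $I$ is a model of $T$ that satisfies (1) for all formulae $F$, then $I\models E$.*

*Proof.* We check that $I$ satisfies $D(\mathrm{Min}(E))$. The added default atoms hold because $\mathcal U\subseteq\mathrm{Min}(E)$. The axioms hold by (1), since $\mathcal U$ is non-empty. If $F\leftrightarrow G$ belongs to $E$, then $F$ and $G$ agree in every member of $\mathcal U$, so $I\models\mathit{not}\,F\leftrightarrow \mathit{not}\,G$. ∎

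**Proof of Theorem 3.2.** Let $E$ be a static expansion. By Lemma A.1, the states of its models are exactly the states $(X,M)\models T$ with $X\in\mathcal X(E)$. This proves part (2) of the theorem. By the same lemma, the states of its minimal models are exactly the minimal ones among these. We prove part (1) in three steps.

*Step 1: $\mathcal X(E)$ is a fixed point.* Let $I\models E$. Then $X(I)$ is admissible. By Lemma A.2 with $\Sigma=B$, it is the union of the traces of a non-empty set of minimal models of $E$. So $X(I)\in\Phi(\mathcal X(E))$.

Conversely, let $Y\in\Phi(\mathcal X(E))$. It is the union of the traces of a non-empty set $\mathcal U\subseteq\mathrm{Min}(E)$, and some state $(Y,M)$ satisfies $T$. Let $I$ have objective part $M$ and default part defined by (1). Its state is $(Y,M)$, and Lemma A.3 gives $I\models E$. So $Y\in\mathcal X(E)$.

*Step 2: $E'\subseteq E$ iff $\mathcal X(E)\subseteq\mathcal X(E')$.* The direction from left to right is clear. Assume $\mathcal X(E)\subseteq\mathcal X(E')$.

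Let $\mathcal F_0$ be the set of basic formulae. Let $\mathcal F_{j+1}$ be the set of Boolean combinations of objective atoms and atoms $\mathit{not}\,F$ with $F\in\mathcal F_j$. Since $B\subseteq\mathcal F_0$, these sets increase, and they exhaust the language. We prove the following by induction on $j$:

> For every model $I$ of $E$ and every finite $\Sigma\subseteq\mathcal F_j$, some model $I'$ of $E'$ has the same state as $I$ and agrees with $I$ on $\Sigma$.

For $j=0$ this follows from $X(I)\in\mathcal X(E')$ and Lemma A.1(1).

Let $\Sigma\subseteq\mathcal F_{j+1}$ be finite. Choose a finite $\Sigma'$ with $B\subseteq\Sigma'\subseteq\mathcal F_j$ such that the members of $\Sigma$ are Boolean combinations of objective atoms and atoms $\mathit{not}\,F$ with $F\in\Sigma'$. Apply Lemma A.2 to $I$ and $\Sigma'$ to obtain $\mathcal U\subseteq\mathrm{Min}(E)$. By induction, each $J\in\mathcal U$ can be replaced by a model $J'$ of $E'$ that has the same state and agrees with $J$ on $\Sigma'$. By Lemma A.1(2), these models form a non-empty set $\mathcal U'\subseteq\mathrm{Min}(E')$.

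Let $I'$ have the objective part of $I$, and the default part defined by (1) from $\mathcal U'$. Then $I'$ and $I$ agree on $\mathit{not}\,F$ for all $F\in\Sigma'$. So they have the same state and agree on $\Sigma$. In particular $I'\models T$, and Lemma A.3 gives $I'\models E'$. This completes the induction.

A formula outside $E$ is false in some model of $E$, and hence in some model of $E'$. Therefore $E'\subseteq E$. In particular, the map $E\mapsto\mathcal X(E)$ is injective.

*Step 3: every fixed point $\mathcal X$ is attained.* Let $Q$ be the set of minimal states $(X,M)$ with $X\in\mathcal X$. Let $\mathcal W_1$ be the set of all interpretations whose state lies in $Q$. By Lemma A.2 with $\Sigma=B$,

$$X(I)\in\Phi(\mathcal X)=\mathcal X\qquad\text{for every model } I\text{ of }T[\mathcal W_1]. \tag{2}$$

Together with Lemma A.1(2), this gives $\mu(\mathcal W_1)\subseteq\mathcal W_1$.

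Say that $s=(X,M)\in Q$ *sees* $s'\in Q$ if $\mathrm{tr}(s')\subseteq X$. Since $X\in\Phi(\mathcal X)$, the state $s$ sees at least one state, and the traces of the states it sees have union $X$. Define interpretations $I_s$ for $s\in Q$ by recursion on formulae: the objective part of $I_s$ is $M$, and $I_s\models \mathit{not}\,F$ iff $I_{s'}\not\models F$ for all $s'$ seen by $s$.

The state of $I_s$ is $s$. To see this, we show by induction on the length of $C\in B$ that, for all $s=(X,M)\in Q$, we have $I_s\not\models \mathit{not}\,C$ iff $C\in X$. The hypothesis applies to the default atoms occurring in $C$, so $I_{s'}\models C$ iff $C\in\mathrm{tr}(s')$. The claim follows because the traces seen by $s$ have union $X$.

Thus $\mathcal W_0=\{I_s:s\in Q\}$ is a subset of $\mathcal W_1$. The formulae true in all members of $\mathcal W_0$ include $T$, the axioms, and every $\mathit{not}\,F$ with $F$ false in all members of $\mathcal W_0$. They are closed under propositional consequence and (IR). So every $I_s$ is a model of $T[\mathcal W_0]$, and Lemma A.1(2) gives $\mathcal W_0\subseteq\mu(\mathcal W_0)$.

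By the Knaster–Tarski theorem, $\mu$ has a fixed point $\mathcal W$ with $\mathcal W_0\subseteq\mathcal W\subseteq\mathcal W_1$. Then $E=T[\mathcal W]$ is a static expansion. Since $E\supseteq T[\mathcal W_1]$, statement (2) gives $\mathcal X(E)\subseteq\mathcal X$. Every $X\in\mathcal X$ is admissible, so it occurs in some $s\in Q$, and $I_s\in\mathcal W=\mathrm{Min}(E)$. Hence $\mathcal X\subseteq\mathcal X(E)$. ∎

**Remark A.4.** Theorem A.3 of Brass et al. suggests taking for $E$ the set of all formulae true throughout the Kripke structure. That set need not be a static expansion. For the empty program and a single reflexive world in which all objective atoms are false, it contains $\neg p$, and by Lemma A.1(1) no consistent static expansion of the empty program does. This is why Step 3 ends with a further fixed point argument. □

## Appendix B. Proof of the Simulation (Theorem 5.2)

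A *cell* is a set $\{p_{r,i,0},p_{r,i,1}\}$. We call $X\subseteq B$

- *deficient* if it is disjoint from some cell,
- *exact* if it contains exactly one atom of each cell, and
- *overfull* otherwise.

An exact set has the form $\langle u\rangle_1\cup\langle v\rangle_2\cup\langle c\rangle_3\cup\langle d\rangle_4$ for a unique tuple $(u,v,c,d)$, which it *represents*. All codes and $\emptyset$ are deficient, and $B$ is overfull.

**Lemma B.1.** *The atom $\mathit{gap}$ belongs to $\mathrm{LM}(P_R^X)$ iff $X$ is deficient. Moreover,*

$$\Gamma(X)=\begin{cases}B&\text{if $X$ is deficient,}\\ f(u,v,c,d)&\text{if $X$ is exact and represents }(u,v,c,d),\\ \emptyset&\text{if $X$ is overfull.}\end{cases}$$

*Proof.* The atom $\ell_{r,i,b}$ is derived iff $p_{r,i,1-b}\notin X$. So $\mathit{gap}$ is derived iff $X$ misses a cell, and then all of $B$ is derived. The atom $\mathit{thin}$ is derived iff $X$ includes no cell. If $X$ is overfull, neither $\mathit{gap}$ nor $\mathit{thin}$ is derived, and so no atom of $B$ is. If $X$ is exact, then $\mathit{thin}$ is derived and $\mathit{gap}$ is not, and the derived atoms $\ell_{r,i,b}$ are the true input literals of the circuit. By induction on the gates, $\mathit{out}_p$ is then derived iff $p\in f(u,v,c,d)$. ∎

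Let $\mathbf S=(S_1,S_2,S_3,S_4)$ be a quadruple of subsets of $V$. Quadruples are ordered by componentwise inclusion, and we call $\mathbf S$ *proper* if all its components are non-empty. Put

$$\mathrm{code}(\mathbf S)=\{\langle w\rangle_r: 1\le r\le 4,\ w\in S_r\}.$$

Let $\Delta(\mathbf S)$ be the quadruple whose codes are the non-empty values of $f$ on $S_1\times S_2\times S_3\times S_4$.

**Lemma B.2.** *The fixed points of $\Delta$ are $(\emptyset,\emptyset,\emptyset,\emptyset)$ and the quadruples $(S,S,V,V)$ with $S$ non-empty and idempotent.*

*Proof.* If $\mathbf S$ is not proper, all components of $\Delta(\mathbf S)$ are empty. Let $\mathbf S$ be proper. Then

$$\Delta(\mathbf S)_3=S_3\cap S_4,\qquad \Delta(\mathbf S)_4=S_4\cap(S_3+1).$$

At a fixed point, $S_3\subseteq S_4\subseteq S_3+1$. So $S_3$ is closed under subtracting $1$, and $S_3=S_4=V$.

For any proper $\mathbf S$ with $S_3=S_4=V$, the last two components of $\Delta(\mathbf S)$ are $V$, and

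$$\Delta(\mathbf S)_1=\Delta(\mathbf S)_2=\{c: R(u,v,c)\text{ for some }u\in S_1,\ v\in S_2\}.$$

Such an $\mathbf S$ is therefore a fixed point iff $S_1=S_2$ and this set is idempotent. ∎

**Lemma B.3.** *The exact sets in $\mathrm{Un}(\mathrm{code}(\mathbf S)\cup\{\emptyset,B\})$ are those that represent the tuples of $S_1\times S_2\times S_3\times S_4$. The same holds for $\mathrm{Un}(\mathrm{code}(\mathbf S))$.*

*Proof.* A union that uses $B$, or two different codes in one register, includes a cell. Any other union is exact iff it uses one code in each register. ∎

**Proof of Theorem 5.2.**

(1) By Lemma B.1, every value of $\Gamma$ is $\emptyset$, $B$ or a code. Hence $\Gamma\circ\Gamma$ takes only the values $\emptyset$ and $B$, and $\Gamma$ exchanges these two. The only pair $L\subseteq U$ with $\Gamma(L)=U$ and $\Gamma(U)=L$ is thus $(\emptyset,B)$.

(2) Put $\mathcal Y(\mathbf S)=\mathrm{Un}(\mathrm{code}(\mathbf S)\cup\{\emptyset,B\})$. Codes are pairwise incomparable, so the codes in $\mathcal Y(\mathbf S)$ are exactly those in $\mathrm{code}(\mathbf S)$. Hence $\mathcal Y$ is an order embedding. By Lemmas B.1 and B.3,

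$$\Phi(\mathcal Y(\mathbf S))=\mathcal Y(\Delta(\mathbf S)).$$

Let $\mathcal X$ be a non-empty fixed point of $\Phi$. It is closed under $\Gamma$, so by the proof of (1) it contains $\emptyset$ and $B$. Its image under $\Gamma$ therefore consists of $\emptyset$, $B$ and some codes, and $\mathcal X=\mathcal Y(\mathbf S)$ for some $\mathbf S$.

It follows that $\mathcal Y$ is an order isomorphism from the fixed points of $\Delta$ onto the non-empty fixed points of $\Phi$. By Lemma B.2, the former are order isomorphic to the idempotent sets, with the empty quadruple corresponding to $\emptyset$. Now apply Theorem 3.2.

(3) Let $\Phi^+$ be the operator of $P_R^+$. By Lemma B.1, the admissible sets are now the non-deficient ones. Each admissible $X$ still occurs in just one minimal state, namely $(X,\mathrm{LM}(P_R^X))$, and its trace $\Gamma(X)$ is a code or $\emptyset$.

Let $\mathcal Y^+(\mathbf S)$ be the family of non-deficient members of $\mathrm{Un}(\mathrm{code}(\mathbf S))$. Every value of $\Phi^+$ has this form, and Lemmas B.1 and B.3 give

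$$\Phi^+(\mathcal Y^+(\mathbf S))=\mathcal Y^+(\Delta(\mathbf S)).$$

The family $\mathcal Y^+(\mathbf S)$ is non-empty iff $\mathbf S$ is proper. By Lemma B.3, $\mathcal Y^+$ is an order embedding on proper quadruples. Hence it is an order isomorphism from the proper fixed points of $\Delta$ onto the non-empty fixed points of $\Phi^+$. Lemma B.2 and Theorem 3.2 give the required anti-isomorphism.

Finally, the only rule for $h$ is $h\gets \mathit{not}\,p_{1,1,1}$. By Theorem 3.2(2), the expansion for $S$ contains $h$ iff $p_{1,1,1}$ lies in no member of $\mathcal Y^+(S,S,V,V)$. This holds iff no word of $S$ begins with $1$. ∎

## Appendix C. Proof of the Bounds for AELB (Theorem 6.4)

Let $\sigma$ assign truth values to all knowledge atoms, and let $\Lambda_\sigma$ be the set of knowledge literals that it makes true. Define $F^\sigma$ by replacing each knowledge atom of $F$ that is not in the scope of another $\mathsf K$ by its value, *true* or *false*. Thus $F^\sigma$ is $\mathsf K$-free, and $(\mathit{not}\,F)^\sigma=\mathit{not}\,(F^\sigma)$. For a set $E_0$ of $\mathsf K$-free formulae, put

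$$\mathrm{ext}_\sigma(E_0)=\{F:F^\sigma\in E_0\}.$$

We write $\mathit{Cn}^0_{\mathit{not}}$ for the closure operator of the $\mathsf K$-free language.

**Lemma C.1.**

1. *For every set $A$ of AELB formulae, $\mathit{Cn}_{\mathit{not}}(A\cup\Lambda_\sigma)=\mathrm{ext}_\sigma(\mathit{Cn}^0_{\mathit{not}}(A^\sigma))$.*
2. *If $E_0$ is closed under $\mathit{Cn}^0_{\mathit{not}}$, then $\mathrm{ext}_\sigma(E_0)\models_{\min}F$ iff $E_0\models_{\min}F^\sigma$.*

*Proof.* (1) By induction on $F$, using (IR) for default atoms, $F\leftrightarrow F^\sigma$ is derivable from $\Lambda_\sigma$. This gives the inclusion $\supseteq$. For the converse, note that the right-hand side contains $A$, $\Lambda_\sigma$ and the axioms. It is closed under propositional consequence and (IR), because $F\mapsto F^\sigma$ commutes with the connectives and with $\mathit{not}$.

(2) For an interpretation $I$ of the $\mathsf K$-free language, define $\hat I$ by $\hat I\models F$ iff $I\models F^\sigma$. Every model of $\mathrm{ext}_\sigma(E_0)$ satisfies all formulae $F\leftrightarrow F^\sigma$, so it has this form. Hence $I\mapsto\hat I$ is a bijection from the models of $E_0$ onto the models of $\mathrm{ext}_\sigma(E_0)$. It preserves objective parts. Moreover, $I$ and $J$ agree on all default atoms iff $\hat I$ and $\hat J$ agree on all default and knowledge atoms. So $I$ is minimal iff $\hat I$ is. ∎

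**Lemma C.2.** *The consistent static autoepistemic expansions of $T$ are the sets $\mathrm{ext}_\sigma(E_0)$ such that $E_0$ is a consistent static expansion of $T^\sigma$ and, for all formulae $G$,*

$$\sigma(\mathsf KG)=\mathit{true}\iff G^\sigma\in E_0. \tag{3}$$

*Proof.* Let $E$ be a static autoepistemic expansion, and let $\sigma$ make $\mathsf KG$ true iff $G\in E$. By Lemma C.1(1), $E=\mathrm{ext}_\sigma(E_0)$ for some $E_0$ closed under $\mathit{Cn}^0_{\mathit{not}}$, and then (3) holds. So it suffices to consider sets $E=\mathrm{ext}_\sigma(E_0)$ with $E_0$ closed and (3) satisfied.

For such an $E$, the knowledge literals in the equation of Section 2.4 are exactly $\Lambda_\sigma$. By both parts of Lemma C.1, the right-hand side of that equation is

$$\mathrm{ext}_\sigma\Bigl(\mathit{Cn}^0_{\mathit{not}}\bigl(T^\sigma\cup\{\mathit{not}\,F: F\text{ is $\mathsf K$-free},\ E_0\models_{\min}\neg F\}\bigr)\Bigr).$$

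Every set of $\mathsf K$-free formulae is the $\mathsf K$-free part of its image under $\mathrm{ext}_\sigma$. So the displayed set equals $E$ iff $E_0$ is a static expansion of $T^\sigma$, and $E$ is consistent iff $E_0$ is. ∎

**Proof of Theorem 6.4.** Let $T$ be a finite theory and $F$ a query. Let $\Sigma$ be the set of knowledge atoms that occur, at any depth, in $T$ or $F$. Then $T^\sigma$, $F^\sigma$ and the formulae $G^\sigma$ with $\mathsf KG\in\Sigma$ depend only on the values of $\sigma$ on $\Sigma$. If an assignment on $\Sigma$ and a set $E_0$ satisfy (3) on $\Sigma$, then (3) extends the assignment to all knowledge atoms, by recursion on their length. It is therefore enough to check (3) on $\Sigma$.

To find a consistent expansion that omits $F$, guess $\sigma$ on $\Sigma$. Take the smallest basis for $T^\sigma$ that makes $F^\sigma$ and all these $G^\sigma$ basic. Guess a non-empty fixed point of $\Phi$, and let $E_0$ be its static expansion. By Theorem 3.2(2), we can check in exponential time that (3) holds on $\Sigma$ and that $F^\sigma\notin E_0$. Thus membership in all expansions is in coNEXPTIME. Taking $F=\mathit{false}$ shows that the existence of a consistent expansion is in NEXPTIME.

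For hardness, let $R$ be as in the proof of Theorem 6.1, and let $T=P_R^+\cup\{\mathsf Kh\}$. If $\sigma(\mathsf Kh)=\mathit{false}$, then $T^\sigma$ is inconsistent. Otherwise $T^\sigma=P_R^+\cup\{\mathit{true}\}$, and (3) on $\Sigma=\{\mathsf Kh\}$ says that $h\in E_0$. By Lemma C.2, $T$ has a consistent static autoepistemic expansion iff some consistent static expansion of $P_R^+$ contains $h$. This holds iff the given graph is 3-colorable. Equivalently, *false* belongs to all static autoepistemic expansions of $T$ iff the graph is not 3-colorable. ∎
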